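# Five conic quadratic constraints suffice for the perspective of a rational power with positive bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We represent the convex hull of the mixed 0–1 set $y^{a/b}\le t$, $\ell x\le y\le ux$ exactly with five conic quadratic constraints, for all coprime integers $a>b\ge1$ and all $0<\ell<u$. The best earlier count is $\lceil\log_2a\rceil$, with three-dimensional cones. Our cones have dimension polynomial in $a$ and $L=\lceil (a/b)\ln(u/\ell)\rceil$. If the dimension is limited to $d\ge\max\{3,L^3\}$, the least number of cones is $\Theta(1+\log a/\log d)$. For machine-job assignment with rational data, five cones per machine-job pair give an exact formulation at least as strong as the perspective formulation, even when $\ell=0$.

*Keywords:* Perspective reformulation; Conic quadratic integer programming; Extended formulations

## 1. Introduction

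In machine-job assignment with controllable processing times, an assigned job may be shortened by an amount $y\in[\ell,u]$ at a cost proportional to $y^{a/b}$. Aktürk, Atamtürk and Gürel [1] showed that the perspective inequality $y^a\le t^bx^{a-b}$ gives the convex hull for a single machine-job pair. Using the tower construction of [2,3], they expressed this inequality with $O(\log a)$ conic quadratic constraints and variables.

Here we show that, for $\ell>0$, the number of conic constraints need not depend on the exponent: five suffice, however wide the range $[\ell,u]$ is. The price is cones of larger dimension, and we prove that this price is unavoidable. Let $L=\lceil(a/b)\ln(u/\ell)\rceil$, the logarithm of the ratio of the largest to the smallest cost, rounded up. For every $d\ge\max\{3,L^3\}$, the least number of cones of dimension at most $d$ is $\Theta(1+\log a/\log d)$. We also obtain $O(\log a/\log\log a)$ cones with a number of variables polynomial in $\log a$ and $L$. The number of cones is a natural measure because each cone adds 2 to the parameter of the standard barrier, whatever its dimension.

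Earlier improvements of the count in [1] use hyperbolic inequalities $v_0^2\le v_1v_2$ between variables. A construction of Morenko et al. [4] needs only $\lceil\log_2a\rceil$ of them, and Wang [5] proved that this is optimal among representations of that kind. Kian et al. [6] and Blanco and Martínez-Antón [7] compute smallest such representations for products of several powers. None of these constructions uses the bounds on $y$. Lee et al. [8] study how the bounds affect the strength of the perspective relaxation. To our knowledge, $\lceil\log_2a\rceil$ has remained the best count for $\ell>0$ too, even with cones of arbitrary dimension.

Our proof draws on several known ideas. We derive the formulation from a factorization of the slack of the tangent inequalities, following Gouveia et al. [9]. Scheiderer [10] used decompositions of tangents to show that every closed convex semialgebraic set in the plane has some conic quadratic representation. We start from the integral formula for a fractional power [11, Ch. V]. Fawzi et al. [12] discretize formulas of this type to obtain approximate representations. The new step is to absorb the approximation error exactly with a fixed number of cones, by an argument in the spirit of Putinar's Positivstellensatz [13]. The lower bound adapts the degree method of Fawzi and Safey El Din [14]; see [15] for the degree of generic conic quadratic programs.

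For $\ell=0$ we do not improve the representation of the convex hull itself. We show instead that the assignment problem reduces to the case $\ell>0$ without weakening its relaxation. Our formulations have real coefficients, and we make no claim about their numerical performance.

Section 2 defines the problem. Section 3 gives the five-cone representation and the trade-off between the number of cones and their dimension. Section 4 applies the representation to machine-job assignment.

## 2. Problem definition

There are $m$ machines and $n$ jobs. Machine $i$ has capacity $c_i$. On this machine, job $j$ earns $h_{ij}$ and takes time $p_{ij}$, and shortening it by $y$ costs $f_{ij}(y)=k_{ij}y^{a_{ij}/b_{ij}}$. Here $k_{ij}>0$, and $a_{ij}\ge b_{ij}\ge1$ are coprime integers. With limits $0\le\ell_{ij}\le u_{ij}$, the model of [1] is

$$
\text{(MJ0)}\qquad
\begin{aligned}
\max\ &\sum_{i,j}\bigl(h_{ij}x_{ij}-f_{ij}(y_{ij})\bigr)\\
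\text{s.t. }&\sum_j(p_{ij}x_{ij}-y_{ij})\le c_i &&\text{for all } i,\\
&\sum_i x_{ij}\le1&&\text{for all } j,\\
&\ell_{ij}x_{ij}\le y_{ij}\le u_{ij}x_{ij},\quad x_{ij}\in\{0,1\}&&\text{for all } i,j.
\end{aligned}
$$

Each pair contributes a set
$$C=\{(x,y,t)\in\{0,1\}\times\mathbb R_+^2:\ y^{a/b}\le t,\ \ell x\le y\le ux\}.$$
By [1, Proposition 1], $\operatorname{conv}(C)=K\cap\{x\le1\}$, where $K$ is the convex cone
$$K=\{(x,y,t)\in\mathbb R^3_+:\ y^a\le t^bx^{a-b},\ \ell x\le y\le ux\}.\tag{1}$$
The perspective formulation MJ2 of [1] replaces $f_{ij}(y_{ij})$ by $k_{ij}t_{ij}$ and imposes (1) on each pair.

A *representation* of a set is a finite system of linear and conic quadratic constraints whose solution set projects onto it. A conic quadratic constraint of dimension $d$, or *cone* for short, has the form $\|(\chi_1,\dots,\chi_{d-1})\|\le \chi_d$, where the $\chi_i$ are affine functions of the variables.

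If $a=b$ or $\ell=u$, then $K$ is polyhedral. Unless stated otherwise, Section 3 therefore assumes that $a>b\ge1$ are coprime and $0<\ell<u$. All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3. Conic reformulations

We first write the slack of the tangent inequalities of $K$ as a sum of five terms. Each term then becomes one cone.

### 3.1. Certifying the tangent inequalities

Put
$$\theta=\frac ba,\qquad\delta=\frac1{8L},\qquad \nu=40L+1,\qquad A=8\nu a,$$
and define the polynomials
$$z(s)=1+\frac{L(1+s)}{A},\qquad \tau=z^{A},\qquad \eta=z^{\theta A}.$$
On $[-1,1]$, $\tau$ increases from 1 to a value between $e^L$ and $9^L$. Hence the curve $(\ell\eta(s),\ell^{a/b}\tau(s))$, $s\in[-1,1]$, covers the graph of $y^{a/b}$ over $[\ell,u]$. Up to scaling, the slack at the point $s$ of the tangent at the point $r$ is
$$S(s,r)=(1-\theta)\eta(r)+\theta\,\frac{\eta(r)}{\tau(r)}\,\tau(s)-\eta(s).$$

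Let $T_j$ be the Chebyshev polynomials, $T_j(\cos\varphi)=\cos j\varphi$. Set $\rho=T_\nu$ and $\sigma=(T_\nu+T_1)/2$. We use the five weights
$$
\begin{aligned}
\omega_1&=9^{-L}(\tau(s)-1), &\omega_2&=3+\rho(s)-\omega_1,\\
\omega_3&=\tfrac12(3-\rho(s))(1+\sigma(r)), &\omega_4&=\tfrac12(1+\rho(s))(1-\sigma(r)),\\
\omega_5&=(1-\rho(s))(1-\sigma(r)).
\end{aligned}
$$
They sum to 6. Each is a product $\omega_i=\alpha_i(s)\beta_i(r)$ of nonzero polynomials that have degree at most $A$ and are nonnegative on $[-1,1]$.

Write $\Delta g=g(s)-g(r)$. For an integer $D\ge2\nu$, let $\mathcal Q_D$ be the set of polynomials
$$\sum_{i=1}^5\omega_i\sum_{j=1}^D(\Delta g_{ij})^2,\qquad g_{ij}\in\mathbb R[s],\quad \deg g_{ij}\le D.\tag{2}$$
Equivalently, $\mathcal Q_D$ consists of the sums $\sum_i\omega_i\sum_{j,k=1}^DG^i_{jk}\,\Delta T_j\,\Delta T_k$ with positive semidefinite $G^1,\dots,G^5$. Such a sum is zero only if all $G^i=0$, because its five terms are nonnegative on $[-1,1]^2$ and $\Delta T_1,\dots,\Delta T_D$ are linearly independent. Thus $\mathcal Q_D$ is a closed, finite-dimensional convex cone.

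We shall show by separation that a positive multiple of $S$ lies in $\mathcal Q_D$. Let $\mu$ be any linear functional on $\mathbb R[s,r]$ that is nonnegative on $\mathcal Q_D$. Since the weights sum to 6,
$$\|g\|_\mu=\mu\bigl((\Delta g)^2\bigr)^{1/2}$$
is a seminorm on the polynomials of degree at most $D$. It vanishes on constants. Put $R=\max_{j\le2\nu}\|T_j\|_\mu$. The weights are chosen so that $R$ controls this seminorm in all degrees, with constants independent of $D$.

**Lemma 1.** *For polynomials $g,\tilde g$ of degree at most $D$,*
$$|\mu(w\,\Delta g\,\Delta\tilde g)|\le c_w\|g\|_\mu\|\tilde g\|_\mu,\tag{3}$$
*where $c_w=1,3,5,9$ for $w=1,\ \rho(s),\ \sigma(r),\ \rho(s)\sigma(r)$, respectively. Moreover,*
$$\|T_j\|_\mu\le e^{\delta j}R,\qquad 0\le j\le D.\tag{4}$$

**Proof.** For the four choices of $w$, the polynomial $6w$ is the combination of $\omega_1,\dots,\omega_5$ with coefficients
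$$(1,1,1,1,1),\quad(3,3,-3,-3,-3),\quad(1,1,1,-5,-2),\quad(3,3,-3,-9,0).$$
Each bilinear form $\mu(\omega_i\,\Delta g\,\Delta\tilde g)$ is positive semidefinite. Two applications of the Cauchy–Schwarz inequality give
$$|\mu(w\,\Delta g\,\Delta\tilde g)|\le\frac{c_w}6\sum_i\mu\bigl(\omega_i(\Delta g)^2\bigr)^{1/2}\mu\bigl(\omega_i(\Delta\tilde g)^2\bigr)^{1/2}\le c_w\|g\|_\mu\|\tilde g\|_\mu.$$

We prove (4) by induction. It is clear for $j\le2\nu$. Let $2\nu<j\le D$ and $g=T_{j-2\nu}$. Direct expansion shows that
$$\Delta(\rho\sigma g)=\rho(s)\Delta(\sigma g)+\sigma(r)\Delta(\rho g)-\rho(s)\sigma(r)\Delta g.$$
Multiplying by $\Delta(\rho\sigma g)$ and applying (3), we get
$$\|\rho\sigma g\|_\mu\le3\|\sigma g\|_\mu+5\|\rho g\|_\mu+9\|g\|_\mu.\tag{5}$$
Since $2T_iT_k=T_{i+k}+T_{|i-k|}$, each of $g,\rho g,\sigma g,\rho\sigma g$ is a convex combination of Chebyshev polynomials. In $\rho\sigma g$, the polynomial $T_j$ has weight $1/8$. Every other index in the four combinations is at most $\max\{j-\nu+1,2\nu\}$. By induction, the corresponding polynomials have seminorm at most
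$$R'=e^{\delta(j-\nu+1)}R=e^{\delta j-5}R.$$
Now (5) gives $\|T_j\|_\mu\le8(17+\tfrac78)R'=143R'$. As $143<e^5$, (4) follows. ∎

Let $\mathcal E_k=\{\cos\varphi:\ \varphi\in\mathbb C,\ |\operatorname{Im}\varphi|\le k\delta\}$, a filled ellipse around $[-1,1]$. On this set $|T_j|\le e^{k\delta j}$. We use Bernstein's estimate [16, Theorem 8.1]: if a function is analytic and bounded by $H$ on $\mathcal E_k$, then its $j$th Chebyshev coefficient has modulus at most $2He^{-k\delta j}$.

**Lemma 2.** *Let $E\in\mathbb R[s,r]$ be divisible by $(s-r)^2$ and have degree at most $D-\nu$ in each variable. If $|E|\le\varepsilon$ on $\mathcal E_3\times\mathcal E_3$, then $|\mu(E)|\le O(L^4)\,\varepsilon R^2$.*

**Proof.** Let $w=\rho(s)+2\sigma(r)=T_\nu(s)+T_\nu(r)+r$, so that $w(s,r)-w(r,s)=r-s$. Define
$$X_1=\frac{E(s,r)-E(r,s)}{r-s},\qquad X_0=E-wX_1.$$
Both polynomials are symmetric, vanish for $s=r$, and have degree at most $D$ in each variable.

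The product formula for a difference of cosines shows that the boundaries of $\mathcal E_3$ and $\mathcal E_2$ are at distance at least $2\sinh(5\delta/2)\sinh(\delta/2)\ge2\delta^2$. By the maximum principle in each variable, $|X_1|\le\varepsilon/\delta^2$ on $\mathcal E_3\times\mathcal E_2$. On $\mathcal E_2\times\mathcal E_2$ we also have $|w|\le3e^{2\delta\nu}\le3e^{11}$. Hence both $|X_0|$ and $|X_1|$ are $O(L^2)\varepsilon$ there.

Write either polynomial as $X=\sum_{j,k=0}^Dc_{jk}T_j(s)T_k(r)$. Bernstein's estimate in each variable gives $|c_{jk}|\le O(L^2)\varepsilon e^{-2\delta(j+k)}$. Furthermore,
$$\sum_{j,k=1}^Dc_{jk}\,\Delta T_j\,\Delta T_k=X(s,s)+X(r,r)-X(s,r)-X(r,s)=-2X.$$
Applying (3) and (4) to $E=X_0+wX_1$ yields
$$|\mu(E)|\le O(L^2)\,\varepsilon R^2\Bigl(\sum_{j\ge1}e^{-\delta j}\Bigr)^2\le O(L^4)\,\varepsilon R^2.\qquad∎$$

It remains to approximate $S$ by a polynomial on which $\mu$ is large enough to absorb the error.

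**Proposition 1.** *There are an integer $D=O(aL+L^2\log a)$ and a polynomial $\psi$, positive on $[-1,1]$, such that $\psi(r)S(s,r)\in\mathcal Q_D$.*

**Proof.** *An integral formula.* For $s\in\mathcal E_4$ we have
$$|\operatorname{Im}s|\le\sinh\frac1{2L}\le\frac{0.53}L,\qquad |s|\le\cosh\frac1{2L}\le1+\frac{0.13}L.$$
Thus $\operatorname{Re}z\ge1-0.13/A$ and $|\operatorname{Im}z|\le0.53/A$. It follows that $A|\arg z|\le0.54$ and $0.87\le|\tau|\le e^{3L}$. In particular $\operatorname{Re}\tau\ge1/2$, and $z^k$ is the principal value of $\tau^{k/A}$. For $\xi\ge0$ define
$$g_\xi=\frac1{1+\xi}-\frac1{\tau+\xi}=\frac{\tau-1}{(1+\xi)(\tau+\xi)}.$$
This function is analytic on $\mathcal E_4$ and bounded there by $4e^{3L}(1+\xi)^{-2}$.

For $0<\gamma<1$ let $\kappa_\gamma=\sin(\pi\gamma)/\pi$. We use the classical formulas
$$\int_0^\infty\frac{\xi^{-\gamma}}{1+\xi}\,d\xi=\frac1{\kappa_\gamma},\qquad \zeta^\gamma=\kappa_\gamma\int_0^\infty\frac{\zeta\,\xi^{\gamma-1}}{\zeta+\xi}\,d\xi\quad(\operatorname{Re}\zeta>0).$$
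Subtracting the value at $\zeta=1$ from the second formula gives
$$\tau^\gamma=1+\kappa_\gamma\int_0^\infty g_\xi\,\xi^\gamma\,d\xi.\tag{6}$$
The tangent at $\zeta'$ to the function $\zeta\mapsto-1/(\zeta+\xi)$, minus the function itself, equals
$$\frac{(\zeta-\zeta')^2}{(\zeta+\xi)(\zeta'+\xi)^2}=(\zeta+\xi)\Bigl(\frac1{\zeta+\xi}-\frac1{\zeta'+\xi}\Bigr)^2.$$
Taking $\gamma=\theta$ and differentiating under the integral, we obtain on $\mathcal E_4\times\mathcal E_4$
$$S(s,r)=\kappa_\theta\int_0^\infty(\tau(s)+\xi)(\Delta g_\xi)^2\,\xi^\theta\,d\xi.\tag{7}$$

*Truncation.* Let $M\ge2\nu$ be an integer to be fixed below. Let $[g]$ denote the Chebyshev series of $g$ truncated at degree $M$. Put
$$\psi=\tau\cdot[1/\tau],\qquad \bar S=\kappa_\theta\int_0^\infty(\tau(s)+\xi)(\Delta[g_\xi])^2\,\xi^\theta\,d\xi,\qquad E=\psi(r)S-\bar S.$$
Both $\psi(r)S$ and $\bar S$ are real polynomials of degree at most $2A+2M$ in each variable. Both vanish to second order for $s=r$, so $(s-r)^2$ divides $E$. Set $D=2A+2M+\nu$.

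If $g$ is analytic and bounded by $H$ on $\mathcal E_4$, then on $\mathcal E_3$
$$|g-[g]|\le2H\sum_{j>M}e^{-\delta j}\le16LHe^{-\delta M}.$$
Apply this to $1/\tau$ and to $g_\xi$. We have $E=(\psi(r)-1)S+(S-\bar S)$, where $|S|\le e^{O(L)}$. Using (7) and $\int_0^\infty(1+\xi)^{-3}\xi^\theta d\xi\le1$, we find
$$|\psi(r)-1|\le e^{O(L)-\delta M},\qquad|E(s,r)|\le e^{O(L)-\delta M}\qquad(s,r\in\mathcal E_3).\tag{8}$$

*A lower bound on $\mu(\bar S)$.* Let $\mu$ be nonnegative on $\mathcal Q_D$. Since $\tau(s)+\xi=9^L\omega_1+(1+\xi)$,
$$\mu(\bar S)\ge\kappa_\theta\int_0^\infty(1+\xi)\,\|[g_\xi]\|_\mu^2\,\xi^\theta\,d\xi\ge0.\tag{9}$$
Here $\mu$ commutes with the integral because the integrand lies in a fixed finite-dimensional space.

Let $1\le k\le2\nu$ and $\gamma=k/A$, so $\gamma\le1/(4a)$. The function $\tau^\gamma=z^k$ is a polynomial of degree at most $M$, so truncation leaves it unchanged. Truncating (6) gives $z^k=1+\kappa_\gamma\int_0^\infty[g_\xi]\,\xi^\gamma d\xi$. The triangle and Cauchy–Schwarz inequalities, with (9), yield
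$$\|z^k\|_\mu^2\le\kappa_\gamma^2\,\frac{\mu(\bar S)}{\kappa_\theta}\int_0^\infty\frac{\xi^{2\gamma-\theta}}{1+\xi}\,d\xi=\frac{\kappa_\gamma^2}{\kappa_\theta\,\kappa_{\theta-2\gamma}}\,\mu(\bar S)\le a^2\mu(\bar S).$$
For the last step, $\kappa_\gamma\le1/\pi$. Also $\theta$ and $\theta-2\gamma$ lie in $[\frac1{2a},1-\frac1{2a}]$, so $\kappa_\theta$ and $\kappa_{\theta-2\gamma}$ are at least $1/(\pi a)$.

Now substitute $s=(A/L)(z-1)-1$ in the recurrence $T_{j+1}=2sT_j-T_{j-1}$. By induction, the absolute values of the coefficients of $T_j$, as a polynomial in $z$, sum to at most $(7A/L)^j$. Since $A/L\le328a$ and $a\ge2$,
$$R^2\le(7A/L)^{4\nu}a^2\mu(\bar S)\le a^{O(L)}\mu(\bar S).\tag{10}$$

*Conclusion.* Lemma 2, (8) and (10) give $|\mu(E)|\le a^{O(L)}e^{-\delta M}\mu(\bar S)$. Take $M=\lceil cL^2\ln a\rceil$ with a sufficiently large absolute constant $c$. This choice does not depend on $\mu$. It ensures that $M\ge2\nu$, that $\psi\ge1/2$ on $[-1,1]$, and that $|\mu(E)|\le\mu(\bar S)$. Therefore
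$$\mu(\psi(r)S)=\mu(\bar S)+\mu(E)\ge0$$
for every $\mu$ that is nonnegative on $\mathcal Q_D$. As $\mathcal Q_D$ is a closed convex cone, it contains $\psi(r)S$. Finally, $D=2A+2M+\nu=O(aL+L^2\log a)$. ∎

### 3.2. Conic quadratic representation

Write $\psi(r)S$ in the form (2). The polynomials $g_{ij}$ depend only on $a$, $b$ and $L$, and finding them is a semidefinite feasibility problem in $G^1,\dots,G^5$.

Introduce variables $v_0,\dots,v_{2D+A}$. For a polynomial $g=\sum_kg_ks^k$ of degree at most $2D+A$, let $\langle g\rangle$ be the linear form $\sum_kg_kv_k$. Put $U_i=\langle\alpha_i\rangle$ and $V_i=\langle\alpha_i\sum_jg_{ij}^2\rangle$. The formulation is
$$x=\langle1\rangle,\qquad y=\ell\langle\eta\rangle,\qquad t\ge\ell^{a/b}\langle\tau\rangle,\qquad\ell x\le y\le ux,\tag{11}$$
$$\bigl\|\bigl(2\langle\alpha_ig_{i1}\rangle,\dots,2\langle\alpha_ig_{iD}\rangle,\ U_i-V_i\bigr)\bigr\|\le U_i+V_i,\qquad i=1,\dots,5.\tag{12}$$
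Constraint (12) says that $U_i,V_i\ge0$ and $\sum_j\langle\alpha_ig_{ij}\rangle^2\le U_iV_i$. The following is our main result.

**Proposition 2.** *Let $a>b\ge1$ be coprime and $0<\ell<u$. Then (11)–(12) represents $K$. Hence $\operatorname{conv}(C)$ has a representation with five conic quadratic constraints and a constant number of linear constraints. The number of variables and the dimension of the cones are $O(aL+L^2\log a)$.*

**Proof.** Let $(x,y,t)\in K$. Choose $s\in[-1,1]$ with $y=\ell\eta(s)x$; any $s$ will do if $x=0$. Set $v_k=xs^k$, so that $\langle g\rangle=xg(s)$ for every $g$. Then (11) holds, and (12) holds with equality.

Conversely, suppose that (11)–(12) hold. Then $x,y\ge0$, because $0<\ell<u$. Choose $r\in[-1,1]$ with $y=\ell\eta(r)x$, and let $W_i=\sum_jg_{ij}(r)^2$. By (12) and the Cauchy–Schwarz inequality,
$$\Bigl\langle\alpha_i\sum_j\bigl(g_{ij}-g_{ij}(r)\bigr)^2\Bigr\rangle\ge V_i-2\sqrt{U_iV_iW_i}+U_iW_i\ge0.$$
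Multiply by $\beta_i(r)\ge0$, sum over $i$, and divide by $\psi(r)>0$. This gives
$$0\le\langle S(\cdot,r)\rangle=(1-\theta)\eta(r)x+\theta\frac{\eta(r)}{\tau(r)}\langle\tau\rangle-\frac y\ell=\theta\eta(r)\Bigl(\frac{\langle\tau\rangle}{\tau(r)}-x\Bigr).$$
Thus $t\ge\ell^{a/b}\tau(r)x\ge0$. Since $\tau^b=\eta^a$, we obtain $t^bx^{a-b}\ge(\ell\eta(r)x)^a=y^a$. ∎

### 3.3. Cones of bounded dimension

To obtain smaller cones, we carry out the binary construction of [1] in base $q$ and apply Proposition 2 to each digit.

**Proposition 3.** *Let $a>b\ge1$ be coprime and $0<\ell<u$. For an integer $q\ge2$, put $l=\lceil\log_qa\rceil$. Then $K$ has a representation with at most $15l$ cones of dimension $O(qL^2)$ and with $O(lqL^2)$ variables.*

**Proof.** By scaling $y$ and $t$, assume $\ell=1$. For $0\le k<l$, let $b_k,c_k,e_k$ be the base-$q$ digits of $b$, $a-b$ and $q^l-a$. These three numbers sum to $q^l$. Hence the carries $\gamma_k\in\{0,1,2\}$ in their addition satisfy
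$$\gamma_0=0,\qquad\gamma_l=1,\qquad\gamma_k+b_k+c_k+e_k=q\gamma_{k+1}.$$
For each $k$ with $\gamma_{k+1}>0$, impose on nonnegative variables the inequality
$$w_{k+1}\le\bigl(w_k^{\gamma_k}\,t^{b_k}x^{c_k}y^{e_k}\bigr)^{1/(q\gamma_{k+1})},\tag{13}$$
where $w_l=y$ and factors with exponent zero are omitted. Raising (13) to the power $q^{k+1}\gamma_{k+1}$ and substituting successively gives $y^{q^l}\le t^bx^{a-b}y^{q^l-a}$. Hence $y^a\le t^bx^{a-b}$.

The right side of (13) is a geometric mean of at most four variables, with integer weights summing to at most $2q$. If there is only one variable, (13) is linear. Otherwise, with auxiliary variables, it splits into at most three inequalities $w\le v^\vartheta\tilde v^{1-\vartheta}$, where $\vartheta\in(0,1)$ has denominator at most $2q$.

At a point $(1,y,y^{a/b})$ with $1\le y\le u$, all these inequalities can be met with equality, and all variables then lie in $[1,e^L]$. These points therefore remain feasible when we add
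$$e^{-\vartheta L}\tilde v\le w\le e^{\vartheta L}\tilde v$$
to each inequality. The resulting constraint on $(\tilde v,w,v)$ has the form (1), with $a$ replaced by a number at most $2q$ and $L$ replaced by $2L$. Proposition 2 represents it with five cones and $O(qL^2)$ variables, and the cones have dimension $O(qL^2)$.

Finally, add $x\le y\le ux$, and replace $t$ in (13) by a variable $t'$ with $0\le t'\le t$. The projection of this system is a convex cone contained in $K$. It contains $(0,0,1)$ and the points $(1,y,y^{a/b})$ with $1\le y\le u$. These generate $K$, so the projection equals $K$. ∎

For large $a$, the choice $q=\lceil\log_2a\rceil$ gives $O(\log a/\log\log a)$ cones and $O(L^2\log^2a)$ variables. The next bound holds however many variables and linear constraints are used.

**Proposition 4.** *Let $a>b\ge1$ be coprime and $0\le\ell<u$. If $\operatorname{conv}(C)$ has a representation with $N$ cones of dimension at most $d$, then $a\le(2e(d+1))^N$.*

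**Proof.** Fixing $x=1$ gives a convex set $F$, described by linear constraints and $N$ cones, and affine functions $y,t$ with the following property. The infimum
$$\phi(\zeta)=\inf\{t(v):v\in F,\ y(v)=\zeta\}$$
is attained and equals $\zeta^{a/b}$ for infinitely many $\zeta>0$. We may assume that $N$ is least among all systems with this property and cones of dimension at most $d$. We make three reductions.

First, choose a minimizer for each such $\zeta$. Infinitely many of them have the same active linear inequalities. Turn these into equations and delete the other linear inequalities. Those minimizers remain locally optimal, and hence globally optimal. After eliminating the equations, no linear constraints remain.

Second, suppose that some cone constraint is tight on all of $F$. A convex subset of the boundary of a second-order cone lies in a ray, so this constraint could be replaced by linear ones. That contradicts the choice of $N$. Averaging points of $F$ therefore gives a strictly feasible point.

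Third, consider a direction along which the arguments of all cones are constant. If $y$ varied along it, $\phi$ would be affine. If only $t$ varied, no infimum would be attained. Both are impossible, so we may factor out all such directions. We can then write $v=(y,w)\in\mathbb R\times\mathbb R^{H-1}$ with $1\le H\le Nd$.

Let $q_i(v)$ be the squared right side minus the squared left side of the $i$th cone constraint. Let $I$ be the open interval of values of $y$ at strictly feasible points. It contains all but at most two points of $y(F)$. For $\varepsilon>0$ and $\zeta\in I$, let $v_\varepsilon(\zeta)$ minimize
$$t+\varepsilon\Bigl(\|w\|^2-\sum_i\ln q_i\Bigr)$$
over the strictly feasible points with $y=\zeta$. On this slice the term in parentheses is strongly convex, bounded below, and tends to infinity at the boundary. So the minimizer exists and is unique. Strictly feasible points are dense in the slice of $F$, so $t(v_\varepsilon(\zeta))\to\phi(\zeta)$ as $\varepsilon\to0$.

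With $\lambda_i=\varepsilon/q_i$, the minimizer satisfies
$$\nabla_wt+2\varepsilon w=\sum_i\lambda_i\nabla_wq_i,\qquad\lambda_iq_i=\varepsilon\quad(i=1,\dots,N).\tag{14}$$
The Jacobian with respect to $(w,\lambda)$ is nonsingular, since eliminating $\lambda$ leaves the positive definite Hessian of the objective. As $\zeta$ ranges over $I$, these solutions thus form a connected arc of smooth points on a one-dimensional irreducible component $Z$ of the complex solution set of (14). The closure of the image of $Z$ under $(y,t)$ is a plane curve with an irreducible equation $P_\varepsilon=0$.

A generic line meets this curve in $\deg P_\varepsilon$ points. Each is the image of a point of $Z$ that lies on no other component. Hence (14), together with the equation of the line, has at least $\deg P_\varepsilon$ isolated solutions.

In the groups $(v,\lambda)$, this system has one equation of degree $(1,0)$, $H-1$ of degree at most $(1,1)$, and $N$ of degree at most $(2,1)$. The multihomogeneous Bézout theorem [17] bounds the number of its isolated solutions by the coefficient of $X^HY^N$ in $X(X+Y)^{H-1}(2X+Y)^N$. Therefore
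$$\deg P_\varepsilon\le2^N\binom{H+N}N\le(2e(d+1))^N.$$

Normalize the coefficient vector of $P_\varepsilon$ and take a convergent subsequence as $\varepsilon\to0$. The limit is a nonzero polynomial that obeys the same degree bound and vanishes at infinitely many points $(\zeta,\zeta^{a/b})$. Since $a$ and $b$ are coprime, $y^a-t^b$ is irreducible, so it divides the limit. The limit thus has degree at least $a$. ∎

**Corollary 1.** *Let $a>b\ge1$ be coprime, $0<\ell<u$ and $d\ge\max\{3,L^3\}$. The least number of cones of dimension at most $d$ in a representation of $\operatorname{conv}(C)$ is $\Theta(1+\log a/\log d)$.*

**Proof.** Proposition 4 gives the lower bound. If $d$ exceeds a suitable absolute constant, apply Proposition 3 with $q=\lfloor d^{1/4}\rfloor$. The cones then have dimension $O(d^{11/12})$, which is at most $d$. For the remaining values of $d$, use the $O(\log a)$ three-dimensional cones of [1, Proposition 2]. ∎

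Proposition 4 also shows that any five-cone representation has a cone of dimension at least $a^{1/5}/(2e)-1$. Polynomial growth in $a$ in Proposition 2 is therefore necessary. We do not know whether the number five can be lowered.

## 4. Application to machine-job assignment

Proposition 2 applies directly to pairs with $\ell_{ij}>0$. For the other pairs we show that an optimal compression is either zero or bounded away from zero.

**Proposition 5.** *Every instance of MJ0 with rational data, with $\ell_{ij}=0$ allowed, has a mixed 0–1 conic quadratic reformulation with the same binary variables and at most $5mn$ cones, such that:*

*(i) for every fixed binary $x$, it has the same optimal value as MJ0;*

*(ii) its continuous relaxation projects into that of MJ2, with the same objective;*

*(iii) its numbers of variables and linear constraints and its cone dimensions are polynomial in $\max a_{ij}$ and the encoding length of the data.*

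**Proof.** Let $Q$ be the least common denominator of all $p_{ij}$, $\ell_{ij}$ and $c_i$, and put
$$\lambda_i=\min_jf_{ij}'\bigl(1/(nQ)\bigr)>0.$$
For each pair with $a_{ij}>b_{ij}$ and $0=\ell_{ij}<u_{ij}$, define
$$\hat\ell_{ij}=\min\bigl\{u_{ij}/2,\ (f'_{ij})^{-1}(\lambda_i)\bigr\}>0.$$

Fix a feasible binary $x$ and let $y$ be optimal for it. We claim that for such a pair either $y_{ij}=0$ or $y_{ij}\ge\hat\ell_{ij}$. Suppose that $0<y_{ij}<\hat\ell_{ij}$. The capacity constraint of machine $i$ is tight, as otherwise $y_{ij}$ could be decreased. Thus
$$\sum_{j'}(y_{ij'}-\ell_{ij'}x_{ij'})=\sum_{j'}(p_{ij'}-\ell_{ij'})x_{ij'}-c_i$$
is a positive multiple of $1/Q$. Some job $j'$ therefore has $y_{ij'}\ge\ell_{ij'}x_{ij'}+1/(nQ)$. For this job,
$$f'_{ij'}(y_{ij'})\ge\lambda_i>f'_{ij}(y_{ij}),$$
so $j'\ne j$. Moving a small amount of compression from $j'$ to $j$ is feasible and lowers the cost. This contradiction proves the claim.

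Let $\hat K_{ij}$ be the cone (1) with lower limit $\hat\ell_{ij}$. In MJ2, replace constraint (1) for each such pair by
$$(\hat x_{ij},y_{ij},t_{ij})\in\hat K_{ij},\qquad\hat x_{ij}\le x_{ij},\tag{15}$$
where $\hat x_{ij}$ is a new continuous variable. Dropping subscripts, (15) implies $0\le y\le ux$ and $y^a\le t^b\hat x^{a-b}\le t^bx^{a-b}$. This proves (ii).

By the claim, every $y$ that is optimal for a binary $x$ extends to a solution of (15) with the same objective value. Take $t_{ij}=y_{ij}^{a_{ij}/b_{ij}}$, with $\hat x_{ij}=0$ if $y_{ij}=0$ and $\hat x_{ij}=1$ otherwise. Together with (ii), this proves (i).

Every nonpolyhedral cone of the form (1) now has a positive lower limit, so Proposition 2 represents it with five cones. For a pair with $\ell_{ij}>0$, the parameter $L$ is polynomial in $a_{ij}$ and the encoding length. For a pair treated by (15),
$$\frac ab\ln\frac u{\hat\ell}=\max\Bigl\{\frac ab\ln2,\ \frac a{a-b}\ln\frac{f'(u)}{\lambda_i}\Bigr\},$$
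which is polynomially bounded in $\max a_{ij}$ and the encoding length. This proves (iii). ∎

## References

[1] M.S. Aktürk, A. Atamtürk, S. Gürel, A strong conic quadratic reformulation for machine-job assignment with controllable processing times, Operations Research Letters 37 (2009) 187–191.

[2] A. Ben-Tal, A. Nemirovski, Lectures on Modern Convex Optimization, SIAM, Philadelphia, 2001.

[3] F. Alizadeh, D. Goldfarb, Second-order cone programming, Mathematical Programming 95 (2003) 3–51.

[4] Y. Morenko, A. Vinel, Z. Yu, P. Krokhmal, On p-norm linear discrimination, European Journal of Operational Research 231 (2013) 784–789.

[5] J. Wang, Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation, arXiv:2206.05924.

[6] R. Kian, E. Berk, Ü. Gürler, Minimal conic quadratic reformulations and an optimization model, Operations Research Letters 47 (2019) 489–493.

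[7] V. Blanco, M. Martínez-Antón, On minimal extended representations of generalized power cones, arXiv:2311.10470.

[8] J. Lee, D. Skipper, E. Speakman, Gaining or losing perspective, arXiv:2001.01435.

[9] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Mathematics of Operations Research 38 (2013) 248–264.

[10] C. Scheiderer, Second-order cone representation for convex sets in the plane, arXiv:2004.04196.

[11] R. Bhatia, Matrix Analysis, Springer, New York, 1997.

[12] H. Fawzi, J. Saunderson, P.A. Parrilo, Semidefinite approximations of the matrix logarithm, Foundations of Computational Mathematics 19 (2019) 259–296.

[13] M. Putinar, Positive polynomials on compact semi-algebraic sets, Indiana University Mathematics Journal 42 (1993) 969–984.

[14] H. Fawzi, M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, arXiv:1705.06996.

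[15] J. Nie, K. Ranestad, Algebraic degree of polynomial optimization, SIAM Journal on Optimization 20 (2009) 485–502.

[16] L.N. Trefethen, Approximation Theory and Approximation Practice, SIAM, Philadelphia, 2013.

[17] A. Morgan, A. Sommese, A homotopy for solving general polynomial systems that respects m-homogeneous structures, Applied Mathematics and Computation 24 (1987) 101–113.
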